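# An Inverse-Square Law for Energy Allocation and Routing in Rechargeable Sensor Networks with Arbitrary Bounded Replenishment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much a rechargeable multi-hop network loses by not knowing its future energy replenishment. Batteries and data queues are finite, and the replenishment is an arbitrary bounded sequence that need not have a mean. The benchmark is the best clairvoyant schedule whose storage is $K$ times smaller than that of the online scheme. Existing techniques bound the loss per slot by $O(1/K)$. We show that for static channels the correct worst-case order is $1/K^2$. The upper bound holds for every topology, any number of flows, and every concave Lipschitz reward. The transmission options of a slot may form any compact convex set in which transmissions can be cancelled and data costs a minimum energy per bit. No curvature is assumed. More generally, consider $D$ batteries and queues and $m$ channel states that occur in an arbitrary order. If $K\ge 10$ and the benchmark can store one slot's worth of energy and data, the worst-case loss is of order $D\min\{m/K^2,1/K\}$, with matching upper and lower bounds. For static channels, our scheme is backpressure with one change: the price of a battery or queue depends on the planned flow through it as well as on its level. For interference-free networks of bounded degree with separable rewards, a distributed version retains the $1/K^2$ order when the benchmark can store $K$ slots' worth.**

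## I. Introduction

A sensor node that lives on harvested energy must decide in every slot whether to spend or to save. The right choice depends on sunlight or wind that has not yet arrived. In a multi-hop network it also depends on what the relays will harvest. Storage softens the effect of wrong choices, but batteries and memory are limited. A designer therefore needs to know how much storage makes up for a missing forecast.

Chen, Sinha, Shroff and Joo [1] showed that asymptotically no forecast is needed, provided that batteries are infinite and each replenishment profile has a mean. Their earlier optimal solution [2] required the future profile. For finite storage, most guarantees rest on a statistical model. In [3], [4], Lyapunov optimization is applied to i.i.d. or Markovian replenishment, and [4] obtains a gap of $O(1/M)$ with storage $M$. In [5], a single node attains a gap of $O(\log^2 M/M^2)$ under assumptions that exclude long-range dependence. Related square-root tradeoffs for random inputs go back to [6].

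Arbitrary inputs have also been studied. In [7], the Lyapunov technique is compared with policies that have a finite lookahead. In [8], a balancing algorithm obtains a fraction $1-\epsilon$ of the optimal throughput, with buffers enlarged by a factor proportional to $1/\epsilon$. In [9], the tracking algorithm of [10] is extended to benchmarks whose backlog is at most $B$, by cutting time into windows. Each window costs order $B$, and replaying a window needs storage proportional to its length. This gives a loss of order $B/M$ per slot, and regret of order $\sqrt{BT}$ over $T$ slots. Other works minimize completion time in acyclic networks [11], or regret against a class of fixed storage policies [12]. To our knowledge, $O(B/M)$ is the best previous bound against all schedules with storage $B$ in a general network.

In this work, we determine the worst-case order of this loss. We work under assumptions (A1)–(A4) of Section II, where $J$ bounds the energy and data that move through a battery or queue in one slot. Let $M=KB$, with $B\ge J$ and $K\ge10$. Our contributions are as follows:

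1) We develop an online scheme whose loss per slot is at most $36\,mDJ/K^2$ on every input. Here $D$ counts batteries and queues, and $m$ counts channel states. The scheme uses no statistics and does not know $B$. The bound has no other dependence on the topology or on the rate-power functions.

2) We prove a matching converse. With a static channel, every online scheme loses $\Omega(1/K^2)$ on any link whose rate-power function is twice continuously differentiable and not affine. Over all networks, the worst-case loss has order $D\min\{m/K^2,1/K\}$. Thus an $\epsilon$ loss with static channels needs a storage factor of order $\epsilon^{-1/2}$, and not $\epsilon^{-1}$.

3) For interference-free networks with separable rewards, we give a distributed version that performs one local iteration per slot. We also treat smooth utilities of the average rates, as in [1], against every benchmark schedule whose average rates converge.

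Our potential function is a Moreau envelope [13] of the dual function, and our per-slot objective is an augmented Lagrangian [14]. The new point is that an augmentation of *constant* strength turns the error caused by the unknown benchmark into a second-order term. This differs from proximal backpressure [15], which penalizes changes of the decision between slots. Our finite-horizon regret grows as $T^{1/3}$. The same exponent appears in dynamic regret for curved losses [16], but our upper bound needs no curvature.

Section II gives the model. Section III proves the converse for a single node. Section IV treats networks, and Section V concludes.

## II. System Model

We consider a directed network with $S$ flows. Flow $s$ has origin $o_s$ and destination $d_s$. Node $n$ has a battery with level $b_n(t)$, and a queue with level $q_n^d(t)$ for each destination $d\ne n$. Batteries and queues are called *stores*. Stores that can never be used are omitted, and $D$ denotes the number of remaining ones.

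In slot $t$, node $n$ harvests $r_n(t)\ge0$, and the channel is in state $\omega(t)\in\{1,\dots,m\}$. These two sequences form the *input*, and they are arbitrary. The static network of [1] has $m=1$.

An action $u=(x,w,e)$ consists of admitted data $x^s$, data $w_{nj}^d$ sent on link $(n,j)$ for destination $d\neq n$, and energies $e_n$. In state $\omega$, it is chosen from $\mathcal U_\omega=[0,x_{\max}]^S\times\mathcal W_\omega$. Node $n$ may also discard energy $g_n(t)\ge0$. The levels evolve as

$$b_n(t+1)=b_n(t)+r_n(t)-e_n(t)-g_n(t),\tag{1}$$

$$q_n^d(t+1)=q_n^d(t)+\sum_{s:\,o_s=n,\,d_s=d}x^s(t)+\sum_j w_{jn}^d(t)-\sum_j w_{nj}^d(t).\tag{2}$$

An action earns the reward $f(x)$, also written $f(u)$. Data is never dropped, so admitted and delivered totals differ by at most the queue contents. We assume the following.

- **(A1)** Each $\mathcal W_\omega$ is a nonempty compact convex set of nonnegative vectors $(w,e)$. It is closed under lowering any entry of $w$. It is also closed under silencing a node $n$, that is, setting $e_n$ and all $w_{nj}^d$ to zero.
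- **(A2)** Every action satisfies $\sum_{j,d}w_{nj}^d\le e_n$ for all $n$.
- **(A3)** A constant $J$ bounds every $r_n(t)$, every $e_n$, and the total data that an action can put into any queue.
- **(A4)** The reward $f$ is concave, and $|f(x)-f(x')|\le\|x-x'\|_1$.

The constants in (A2) and (A4) are choices of units. The rate constraint $\sum_{j,d}w_{nj}^d\le\mu(e_n)$ of [1] fits this model when the peak power is bounded and $\mu$ has a finite slope at zero. Interference also fits, provided that slots can be time-shared and silencing one node does not harm the others.

### A. Problem Formulation

**Definition 1** *($B$-schedule):* For a given input, a $B$-schedule is a sequence of actions and discards that keeps every level in $[0,B]$ at all slot boundaries. It may depend on the whole input and may start from any levels in $[0,B]$.

An *online scheme with storage $M$* keeps every level in $[0,M]$, and its decision in slot $t$ depends only on the input up to and including slot $t$. It may be randomized. Its regret is

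$$\mathrm{Reg}(T)=\sup_{B\text{-schedules}}\ \sum_{t=1}^Tf(x^*(t))-\sum_{t=1}^Tf(x(t)),\tag{3}$$

where stars refer to the $B$-schedule. Its *loss* is $\limsup_{T\to\infty}\frac1T\sup_{\text{inputs}}\mathbb E[\mathrm{Reg}(T)]$. Our objective is to find the smallest possible loss as a function of $K=M/B$.

## III. Throughput Maximization: A Single Node Case

We first limit what any online scheme can achieve. Consider one link with $f(x)=x$, $x_{\max}=J$, and constraints $w\le\mu_\omega(e)$ and $e\in[0,J]$. Each $\mu_\omega$ is concave and nondecreasing, with $0\le\mu_\omega(e)\le e$.

**Definition 2** *(Price range):* The link has price range $(R,L,h)$, with $R,L,h>0$, if there is an interval $P\subset[0,1]$ of length $R$ with the following property. For every $\kappa\in P$, there are a state $\omega$ and a value $\rho\in[h,J-h]$ such that $\mu_\omega'(\rho)=\kappa$ and $\mu_\omega''\ge-L$ on $[\rho-h,\rho+h]$.

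For $m=1$, every twice continuously differentiable $\mu$ that is not affine has a price range.

### A. Upper Bound on Online Throughput

We make the marginal value of energy a martingale. An online node then gains nothing from its battery on average, while a clairvoyant node gains at every upward step.

**Proposition 1:** Let the link have price range $(R,L,h)$, and let $B>0$. Take integers $n\ge1$, $\tau\ge\max\{B/h,\,16LB\sqrt n/R\}$ and $T\ge n\tau$. There is a random input of length $T$, together with a $B$-schedule that starts empty, with the following property. Every online scheme with initial battery level $b$, whatever its capacity, delivers in expectation at least

$$\frac{BR\sqrt n}{32}-B-b\tag{4}$$

less data than that schedule.

*Proof:* Let $k=\lceil\sqrt{2n}\rceil\le2\sqrt n$ and $\delta=R/(2k)$. Let $\kappa_1,\dots,\kappa_{n+1}$ be a symmetric random walk with step $\delta$, started at the midpoint of $P$ and stopped at its endpoints. Phases $1,\dots,n$ have $\tau$ slots each, and phase $n+1$ consists of the remaining slots. Throughout phase $i$, the channel state and the harvest are the pair $(\omega_i,\rho_i)$ that Definition 2 assigns to $\kappa_i$. Let $Z$ be the throughput of spending exactly the harvest in each slot.

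Let $b_i$ be the online battery level at the start of phase $i$. By concavity, $\mu_{\omega_i}(e)\le\mu_{\omega_i}(\rho_i)+\kappa_i(e-\rho_i)$. The sum of $e-\rho_i$ over phase $i$ is at most $b_i-b_{i+1}$ for $i\le n$, and at most $b_{n+1}$ for the last phase. Hence the online throughput is at most

$$Z+\sum_{i=1}^n\kappa_i(b_i-b_{i+1})+\kappa_{n+1}b_{n+1}=Z+\kappa_1b_1+\sum_{i=1}^nb_{i+1}(\kappa_{i+1}-\kappa_i).$$

The level $b_{i+1}$ is fixed before the step to $\kappa_{i+1}$ is revealed. The last sum therefore has mean zero, and the expected throughput is at most $\mathbb E[Z]+b$.

For the $B$-schedule, set $b_1^*=0$. Set $b_{i+1}^*=B$ if $\kappa_{i+1}>\kappa_i$, and $b_{i+1}^*=0$ otherwise. In phase $i\le n$, spend $\rho_i+(b_i^*-b_{i+1}^*)/\tau$ per slot. In the last phase, spend the harvest. Always admit exactly what is sent. This is feasible because $B/\tau\le h$. By Taylor's theorem, the throughput is at least

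$$Z+\sum_{i=1}^nb_{i+1}^*(\kappa_{i+1}-\kappa_i)-B-\frac{nLB^2}{2\tau}.$$

By Kolmogorov's inequality, the walk stops within $n$ steps with probability at most $n/k^2\le1/2$. It thus makes at least $n/4$ upward steps in expectation, so the sum has mean at least $B\delta n/4\ge BR\sqrt n/16$. The last term is at most $BR\sqrt n/32$, which proves (4). ■

### B. Lower Bound on the Loss

**Proposition 2:** Let the link have price range $(R,L,h)$, and let $B\ge h$ and $M=KB$ with $K\ge1$. For an absolute constant $c_0>0$, every online scheme with storage $M$ has loss at least

$$c_0\min\Big\{\frac{R^2h}{K},\ \frac{R^4}{LK^2}\Big\}.\tag{5}$$

*Proof:* Let $\nu=\lceil64(K+1)/R\rceil\le129K/R$, $n=\nu^2$ and $\tau=\lceil\max\{B/h,16LB\nu/R\}\rceil$. Concatenate independent copies of the input of Proposition 1, each of length $n\tau$. The $B$-schedule discards its remaining energy at the end of each copy.

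The online battery holds at most $KB$ at the start of each copy. By (4), each copy contributes at least $BR\nu/64$ to the expected shortfall in delivered data. The shortfall per slot is thus at least

$$\frac{BR}{64\nu\tau}\ge\min\Big\{\frac{Rh}{128\nu},\ \frac{R^2}{2048L\nu^2}\Big\}.$$

Admitted data exceeds delivered data by at most $M$ in total. Finally, for each horizon, some deterministic input is at least as bad as the average. ■

*Comment:* For $m=1$, (5) is $\Omega(1/K^2)$. For general $m$, take $J=1$ and

$$\mu_\omega(e)=\frac e2+\frac{\omega e-e^2}{4m},\qquad\omega=1,\dots,m.\tag{6}$$

The slopes of these functions on $[1/4,3/4]$ together cover an interval of length $1/4$. The link has price range $(1/4,\,1/(2m),\,1/4)$, so (5) is $\Omega(\min\{m/K^2,1/K\})$.

## IV. Utility Maximization: A Network Case

We center the levels so that a large value always means a scarce resource. Let $y(t)\in\mathbb R^D$ have coordinates $q_n^d(t)-M/2$ for queues and $M/2-b_n(t)$ for batteries. Define $y^*(t)$ for a $B$-schedule in the same way, with $B$ in place of $M$.

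Let $Au\in\mathbb R^D$ list the net inflow of each queue and the energy spent from each battery. Then $\|Au\|_\infty\le J$, and

$$y(t+1)=y(t)+Au(t)-r(t)+g(t),\tag{7}$$

where $r$ and $g$ are zero on queue coordinates. For a price vector $\pi\in[0,1]^D$, define

$$G_\omega(\pi)=\max_{u\in\mathcal U_\omega}\,[f(u)-\pi\cdot Au],\qquad \mathrm{gap}_\omega(u,\pi)=G_\omega(\pi)-f(u)+\pi\cdot Au\ \ge 0.$$

All our schemes propose an action and then apply the following *guard*:

- A queue with level at least $M-J$ accepts no data.
- A queue with level at most $J$ sends no data.
- A node with battery level at most $J$ is silenced.
- Energy is discarded only when a battery would exceed $M$.

By (A1), the guarded action is feasible. From any initial levels in $[0,M]$, the levels stay in $[0,M]$ and change by at most $J$ per slot. The guarded action uses only energy and data that were stored at the start of the slot.

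### A. Upper Bound on the Benchmark

Call $\Psi:\mathbb R^D\to\mathbb R$ *admissible* if it is convex and differentiable, $\nabla\Psi$ takes values in $[0,1]^D$, and

$$\partial_i\Psi(z)=1\ \text{ if } z_i\ge M/4,\qquad\partial_i\Psi(z)=0\ \text{ if } z_i\le-M/4.\tag{8}$$

**Proposition 3:** Let $B\le M/2-4J$ and let $\Psi$ be admissible. Suppose that a scheme proposes $u(t)\in\mathcal U_{\omega(t)}$ and executes the guarded action $\tilde u(t)$. For any $B$-schedule, put $z(t)=y(t)-y^*(t)$. Then

$$\|z(t+1)-y(t)\|_\infty\le B/2+J,\tag{9}$$

$$f(u^*(t))-f(\tilde u(t))\le\mathrm{gap}_{\omega(t)}\big(u(t),\nabla\Psi(z(t+1))\big)+\Psi(z(t))-\Psi(z(t+1)).\tag{10}$$

Moreover, $\Psi(z(t))-\Psi(z(t'))\le D(M+B)$ for all $t,t'$.

*Proof:* We have $\|y^*(t+1)\|_\infty\le B/2$ and $\|y(t+1)-y(t)\|_\infty\le J$, which gives (9). The last claim holds because $\|z(t)\|_\infty\le(M+B)/2$ and $\nabla\Psi\in[0,1]^D$.

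Let $\pi=\nabla\Psi(z(t+1))$. Write $p_n^d$ for its queue coordinates, with $p_d^d=0$, and $\lambda_n$ for its battery coordinates. If $y_i(t)\ge M/2-J$, then (9) gives $z_i(t+1)\ge M/2-2J-B/2\ge M/4$. Hence nearly full queues and nearly empty batteries have price 1. By the symmetric argument, nearly empty queues have price 0. Now

$$f(u)-\pi\cdot Au=f(x)-\sum_sp_{o_s}^{d_s}x^s+\sum_{n,j,d}(p_n^d-p_j^d)w_{nj}^d-\sum_n\lambda_ne_n.$$

No step of the guard decreases this expression:

- Cancelling an admission at price 1 does not, by (A4).
- A transfer into a queue of price 1, or out of a queue of price 0, has a nonpositive coefficient.
- A node with $\lambda_n=1$ contributes at most $\sum_{j,d}w_{nj}^d-e_n\le0$, by (A2).

Since $f(u^*)-\pi\cdot Au^*\le G_{\omega(t)}(\pi)$, we obtain

$$f(u^*)-f(\tilde u)\le\mathrm{gap}_{\omega(t)}(u,\pi)-\pi\cdot A(\tilde u-u^*).\tag{11}$$

If $g_n(t)>0$, that battery is full at time $t+1$. Its coordinate of $z(t+1)$ is then at most $-M/2+B/2\le-M/4$, so $\lambda_n=0$. Thus $\pi\cdot g=0\le\pi\cdot g^*$. The harvest cancels when we subtract the two copies of (7), and convexity gives

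$$\Psi(z(t+1))-\Psi(z(t))\le\pi\cdot\big(A(\tilde u-u^*)+g-g^*\big)\le\pi\cdot A(\tilde u-u^*).$$

Together with (11), this proves (10). ■

The scheme cannot observe $z$. By (9), it needs one action that is nearly optimal at all the prices $\nabla\Psi(z)$ with $z$ near $y(t)$.

Consider first the usual drift-plus-penalty rule [4], [7], which we call Scheme-L. It proposes a maximizer of $f(u)-\pi\cdot Au$ over $\mathcal U_{\omega(t)}$, with

$$\pi_i=\Big[\frac12+\frac{4y_i(t)}M\Big]_0^1,\tag{12}$$

where $[\cdot]_0^1$ denotes clipping to $[0,1]$. This price map is the gradient of an admissible function. If $u'$ is optimal at $\pi'=\nabla\Psi(z(t+1))$, then (9) gives

$$\mathrm{gap}_{\omega(t)}(u,\pi')\le(\pi-\pi')\cdot A(u'-u)\le\frac{4DJ(B+2J)}M.\tag{13}$$

This is the familiar first-order bound.

### B. Lower Bound on Online Performance

A *plan* is a tuple $\mathbf u=(u_1,\dots,u_m)$ with $u_\omega\in\mathcal U_\omega$. For $m=1$ it is just an action. Put

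$$F(\mathbf u)=\sum_\omega f(u_\omega),\qquad \mathbf A\mathbf u=\sum_\omega Au_\omega,\qquad G=\sum_\omega G_\omega,$$

$$V=\frac M{8mJ},\qquad Q(\pi)=mJ\sum_i\Big(\pi_i-\frac12\Big)^2,$$

and define

$$H(\mathbf u;y)=F(\mathbf u)-\max_{\pi\in[0,1]^D}\big[\pi\cdot(y/V+\mathbf A\mathbf u)-Q(\pi)\big].\tag{14}$$

Our scheme, denoted by Scheme-LF for "level and flow", works as follows:

- *Planning:* in slot $t$, choose a plan that maximizes the concave function $H(\,\cdot\,;y(t))$.
- *Execution:* propose the component $u_{\omega(t)}$ and apply the guard.

The maximizing price in (14) is

$$\pi_i=\Big[\frac12+\frac{4y_i}M+\frac{(\mathbf A\mathbf u)_i}{2mJ}\Big]_0^1.\tag{15}$$

Compared with (12), it contains a flow term, which does not shrink as $M$ grows. We analyze the scheme with the potential

$$\Phi(z)=\max_{\pi\in[0,1]^D}\big[\pi\cdot z-VG(\pi)-VQ(\pi)\big].\tag{16}$$

**Proposition 4:** The function $\Phi$ is admissible. If a plan $\mathbf u$ maximizes $H(\,\cdot\,;y)$ to within $\epsilon$, then for every $z\in\mathbb R^D$,

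$$\sum_{\omega=1}^m\mathrm{gap}_\omega\big(u_\omega,\nabla\Phi(z)\big)\le\epsilon+\frac{16mJ}{M^2}\,\|y-z\|_2^2.\tag{17}$$

*Proof:* The function $V(G+Q)$ is strongly convex with modulus $M/4$. By the standard duality between strong convexity and smoothness, $\Phi$ is convex and differentiable, $\nabla\Phi(z)$ is the unique maximizer in (16), and $\nabla\Phi$ is $(4/M)$-Lipschitz. Hence

$$\Phi(y)-\Phi(z)-\nabla\Phi(z)\cdot(y-z)\le\frac2M\|y-z\|_2^2.\tag{18}$$

On $[0,1]^D$, both $VG$ and $VQ$ are $(M/8)$-Lipschitz in each coordinate. If $z_i\ge M/4$, the objective in (16) is therefore nondecreasing in $\pi_i$, and uniqueness forces $\pi_i=1$. The case $z_i\le-M/4$ is symmetric. This proves (8).

Next, the expression $F(\mathbf u)-\pi\cdot(y/V+\mathbf A\mathbf u)+Q(\pi)$ is continuous, concave in $\mathbf u$ and convex in $\pi$, on compact convex sets. The minimax theorem gives

$$\max_{\mathbf u}H(\mathbf u;y)=\min_{\pi\in[0,1]^D}\big[G(\pi)-\pi\cdot y/V+Q(\pi)\big]=-\Phi(y)/V.$$

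Let $\pi'=\nabla\Phi(z)$. Using $\pi'$ in place of the maximizer in (14), we get

$$-\Phi(y)/V-\epsilon\le H(\mathbf u;y)\le F(\mathbf u)-\pi'\cdot\mathbf A\mathbf u-\pi'\cdot y/V+Q(\pi').$$

By (16), $Q(\pi')=\pi'\cdot z/V-G(\pi')-\Phi(z)/V$. Substituting this yields

$$G(\pi')-F(\mathbf u)+\pi'\cdot\mathbf A\mathbf u\le\epsilon+\frac{\Phi(y)-\Phi(z)-\pi'\cdot(y-z)}V.$$

The left side is the sum in (17), and (18) bounds the right side as claimed. ■

**Theorem 1:** Assume (A1)–(A4).

(i) For every input, all initial levels in $[0,M]$, every $T$, and every $B\le M/2-4J$, Scheme-LF satisfies

$$\mathrm{Reg}(T)\le\eta T+D(M+B),\qquad\eta=\frac{4mDJ(B+2J)^2}{M^2}.\tag{19}$$

(ii) Let $B\ge J$ and $M=KB$ with $K\ge10$. On every network, Scheme-LF or Scheme-L has loss at most $DJ\min\{36m/K^2,\,12/K\}$.

(iii) There is an absolute constant $c>0$ with the following property. For every $m$ and every even $D$, there is a network with $J=1$ on which every online scheme has loss at least $cD\min\{m/K^2,\,1/K\}$, for all $B\ge1$ and $K\ge1$.

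*Proof:* (i) Apply (17) with $\epsilon=0$, $y=y(t)$ and $z=z(t+1)$. By (9), $\|y-z\|_2^2\le D(B+2J)^2/4$. Every term of the sum in (17) is nonnegative, so the term for $\omega(t)$ is at most $\eta$. Summing (10) over $t$ with $\Psi=\Phi$ gives (19).

(ii) Here $B\le M/2-4J$ and $B+2J\le3B$. Use (19) for Scheme-LF, and (10) with (13) for Scheme-L.

(iii) Take $D/2$ disjoint copies of the link (6), with $f(x)=\sum_sx^s$. Give all copies the same random input. The proof of Proposition 2 applies to each copy, and the expected shortfalls add. ■

*Comment 1 (Local channel states):* Suppose that there is no interference and each node has its own state in $\{1,\dots,m\}$. Then (19) holds with this $m$, although the network has exponentially many states. Plan for the $m$ states in which all nodes share one label. Let each node use the component for its own state, and take admissions from $u_1$. The sum in (17) splits into nonnegative terms for admissions and for the node–state pairs. The realized gap is the sum of a subset of these terms.

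*Comment 2 (Routing without queues):* The scheme of [1] delivers data within a slot. If both our scheme and the benchmark must do so, let an action consist of path flows and energies, and let the stores be the batteries alone. To silence node $n$, also cancel the paths on which it transmits. By (A2) and (A4), this costs at most $e_n$ in reward, which is all that Proposition 3 needs. Hence (19) holds, with $D$ equal to the number of batteries.

*Comment 3 (The flow term is needed):* Scheme-L does not satisfy (19) uniformly over rate-power functions, even for $m=1$. Take one link without a queue, with $J=1$, $K\ge10$, an integer $B\ge2$, and $\mu(e)=e/2+(e-e^2)/K$. From $y(1)=0$, rule (12) gives $e=1/2-2y/B$, so

$$e(t+1)=e(t)+\tfrac2B\big(r(t)-e(t)\big).$$

Let $r$ alternate between $2B$ ones and $2B$ zeros. Spending $1/2$ in every slot is a $B$-schedule. The online energy also averages $1/2$. In the second half of each block, however, $|e-r|\le(1-2/B)^B<1/4$, so $|e-1/2|\ge1/4$. The loss is therefore at least $1/(32K)$.

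*Comment 4 (Unlimited storage):* Suppose that storage is unlimited and initially empty, $T$ and $B$ are known, and $J\le B\le mJT$. Choosing $M=10(mJB^2T)^{1/3}$ in (19) gives

$$\mathrm{Reg}(T)\le12D\,(mJB^2T)^{1/3}.$$

For throughput, the same order holds when only delivered data is counted. For $m=1$, the order $B^{2/3}T^{1/3}$ is optimal for delivered data on any link that has a price range, once $T/B$ is large enough. This follows from Proposition 1 with $b=0$ and $\sqrt n$ a small multiple of $(T/B)^{1/3}$.

### C. Distributed Algorithm based on Duality

Scheme-LF solves a network-wide convex program in each slot. Proposition 4 tolerates both outdated levels and inexact solutions, so this work can be spread over time and over the nodes.

Assume that there is no interference, so each $\mathcal W_\omega$ is a product over nodes, and that $f(x)=\sum_sf_s(x^s)$. Let $\Delta$ bound the total number of incident links and originating flows at any node. The distributed scheme uses epochs of $I=\lceil\sqrt{M/J}\rceil$ slots:

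- At the start of an epoch, each node records its own levels.
- In each slot, the nodes perform one iteration of the accelerated proximal gradient method [17] on (14), with the recorded levels. Each node learns the planned flows on its incoming links, computes its prices (15), and sends them to its neighbors. It then solves a proximal problem in its own variables.
- The resulting plan is executed throughout the next epoch, with the guard applied to the current levels. The network is idle in the first epoch.

**Proposition 5:** Under these assumptions and (A1)–(A4), for $B\le M/2-4J$, the distributed scheme satisfies

$$\mathrm{Reg}(T)\le mDJ\Big(\frac{8B^2}{M^2}+\frac{(512+8\Delta)J}M\Big)T+D(M+B+IJ).\tag{20}$$

In particular, its loss is $O(\Delta mDJ/K^2)$ when $B\ge KJ$.

We refer to Appendix A for the proof.

### D. Utility of the Average Rates

The objective of [1] is $U(\bar x(T))=\sum_sU_s(\bar x^s(T))$, where $\bar x(T)=\frac1T\sum_{t\le T}x(t)$. Let each $U_s$ be concave, nondecreasing and continuously differentiable on $[0,x_{\max}]$, scaled so that $U_s'\le1$. Following gradient scheduling [18], run Scheme-LF in slot $t$ with the reward $\alpha(t)\cdot x$, where $\alpha(t)=\nabla U(\bar x(t-1))$ and $\bar x(0)=0$.

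**Proposition 6:** Assume (A1)–(A3), and let $B\le M/2-4J$. For every input and every infinite $B$-schedule whose average rates converge to a vector $v$,

$$\liminf_{T\to\infty}U(\bar x(T))\ge U(v)-\eta,$$

with $\eta$ as in (19).

We refer to Appendix B for the proof.

## V. Conclusion

We have determined the worst-case order of the loss that a rechargeable network incurs by not knowing its replenishment, against a clairvoyant schedule with $K$ times less storage. Under (A1)–(A4), the order is $1/K^2$ for static channels and $\min\{m/K^2,1/K\}$ for $m$ channel states, and it is linear in the number of stores. The first-order loss of earlier methods is thus unavoidable in the worst case only when the number of channel states is comparable to $K$ or larger. Our constants are not optimized, and we have not evaluated the schemes on measured traces. We leave open the exact constant, and whether the term $J/M$ in (20) can be removed with one local iteration per slot.

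## Appendix A: Proof of Proposition 5

*Proof:* We use [17, Theorem 4.4]. It concerns the sum of a convex function with $\Lambda$-Lipschitz gradient and a closed convex function. After $I$ iterations, the accelerated proximal gradient method has objective error at most $2\Lambda\varrho^2/(I+1)^2$, where $\varrho$ is the distance from the starting point to a minimizer.

Apply it to $-H$, from any feasible plan. The nonsmooth part is $-F$ plus the indicator of the set of plans, and it separates over nodes. The smooth part is the maximum in (14). Since $Q$ has modulus $2mJ$, the gradient of this part is Lipschitz with constant $\|\mathbf A\|^2/(2mJ)=\|A\|^2/(2J)$. The absolute column sums of $A$ are at most 2 and its absolute row sums are at most $\Delta$. Thus $\|A\|^2\le2\Delta$, and we may take $\Lambda=\Delta/J$.

In one state, the variables $(w,e)$ of a node have squared diameter at most $3J^2$. By (A3), $x_{\max}\le J$ and $Sx_{\max}\le DJ$, so the admissions have squared diameter at most $DJ^2$. Hence $\varrho^2\le4mDJ^2$, and the planning error is $\epsilon\le8\Delta mDJ/I^2$.

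The plan used in slot $t>I$ was computed from $y(t_0)$, where $t+1-t_0\le2I$. Therefore $\|z(t+1)-y(t_0)\|_\infty\le B/2+2IJ$. By (17), the gap in (10) is at most

$$\frac{4mDJ(B+4IJ)^2}{M^2}+\frac{8\Delta mDJ}{I^2}.$$

Since $M/J\le I^2\le4M/J$, we have $(B+4IJ)^2\le2B^2+128MJ$. This gives the coefficient of $T$ in (20). Sum (10) over $t>I$, and note that each slot of the first epoch costs at most $Sx_{\max}\le DJ$. Finally, $B\ge KJ$ implies $J/M\le1/K^2$. ■

## Appendix B: Proof of Proposition 6

*Proof:* Each reward $\alpha(t)\cdot x$ satisfies (A4). Let $\Phi_t$ be the potential (16) for this reward. Changing $\alpha$ to $\alpha'$ changes $G$ by at most $mJ\|\alpha-\alpha'\|_1$, so

$$\sup_z|\Phi_{t+1}(z)-\Phi_t(z)|\le\frac M8\|\alpha(t+1)-\alpha(t)\|_1.$$

The right side tends to zero, because $\bar x(t)-\bar x(t-1)=O(1/t)$ and $\nabla U$ is uniformly continuous. Summing (10), with $\Psi=\Phi_t$ in slot $t$, gives

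$$\sum_{t=1}^T\alpha(t)\cdot\big(x(t)-x^*(t)\big)\ge-\eta T-o(T).\tag{21}$$

We next show that

$$\sum_{t=1}^T\alpha(t)\cdot\big(x^*(t)-v\big)=o(T).\tag{22}$$

Fix $\delta>0$ and split time at the points $t_1=1$, $t_{i+1}=\lceil(1+\delta)t_i\rceil$. Within a late frame, $\bar x$ moves by $O(\delta)$. Hence $\alpha$ moves by at most some $\gamma(\delta)$, where $\gamma(\delta)\to0$ as $\delta\to0$. The partial sums of $x^*(t)-v$ are $o(t)$. Frame $i$, or any initial part of it, therefore contributes at most $o(t_i)+O(\gamma(\delta))(t_{i+1}-t_i)$ in absolute value. The $t_i$ grow geometrically, so the total is $o(T)+O(\gamma(\delta))T$. Letting $\delta\to0$ proves (22).

Finally, $\bar x(t)-\bar x(t-1)=(x(t)-\bar x(t-1))/t$. Uniform continuity of $\nabla U$ and then concavity give

$$\begin{aligned}tU(\bar x(t))-(t-1)U(\bar x(t-1))&=U(\bar x(t-1))+\alpha(t)\cdot\big(x(t)-\bar x(t-1)\big)+o(1)\\&\ge U(v)+\alpha(t)\cdot\big(x(t)-v\big)+o(1).\end{aligned}$$

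Sum over $t\le T$, apply (21) and (22), and divide by $T$. ■
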